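# The Sparsity Cost of Linear Reductions from Generalized $q$-ary Functions to a Uniform Alphabet

Claude

*Autonomous unpublished manuscript*

## Abstract

A function on $\mathbb Z_{q_1}\times\cdots\times\mathbb Z_{q_n}$ with $S$ nonzero Fourier coefficients can be learned directly, as in the GFast algorithm of Tsui, Talreja and Aghazadeh, or it can first be rewritten over a uniform alphabet $\mathbb Z_Q^m$. Those authors report that the direct route saves a factor of up to 16 in samples. We determine how much sparsity the second route must lose. Put $q_i'=q_i/\gcd(q_i,Q)$, $D=\prod_i q_i'$, and
$$R=\max_{p\text{ prime}}\#\{i:p\mid q_i'\}+\frac{\log D}{\log Q}.$$
Consider norm-preserving linear reductions that use one sample per simulated value. In the random signal model of GFast, with $S=(\prod_iq_i)^\delta$ and fixed $\delta<1$, the best such reduction needs $S\,e^{\Theta(R)}$ coefficients to reach expected normalized error $1/2$. This holds for all alphabets and all $Q$, with no limit on $m$. Exponential lower bounds also hold for reductions using $e^{o(R)}$ samples per value, and for truncated spectra of averaging extensions. For prime $Q\ge\max_iq_i$, the least worst-case growth of exact sparsity under a relabeling lies between $D$ and $QD$.

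## 1 Introduction

Models with categorical inputs rarely have the same number of categories in every position. Their natural domain is $\mathbb Z_{\mathbf q}=\mathbb Z_{q_1}\times\cdots\times\mathbb Z_{q_n}$, of size $N=\prod_iq_i$. Writing $\mathbf e(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$, a function on this domain has the expansion
$$f(x)=\sum_{k\in\mathbb Z_{\mathbf q}}F[k]\chi_k(x),\qquad \chi_k(x)=\mathbf e\Big(\sum_i k_ix_i/q_i\Big).\tag{1}$$
For a random $S$-sparse spectrum, Tsui, Talreja and Aghazadeh [1] recover $F$ from $O(Sn)$ noiseless samples. Their baseline pads every alphabet to size $q_{\max}=\max_iq_i$ and runs the uniform-alphabet algorithm $q$-SFT [2]. They measure savings of up to $16\times$ on synthetic data and $13\times$ on trained models. They attribute the savings to the larger padded domain, and describe the sparsity as unchanged by padding.

How large can the advantage be? Padding in fact multiplies the sparsity, as Appendix A.1 shows, but a better baseline might avoid this. One could re-encode all features jointly, choose another alphabet size, use very long codewords, apply a window, or combine several samples.

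We bound all of these options at once. For a target alphabet of size $Q\ge2$ and a prime $p$, define
$$q_i'=\frac{q_i}{\gcd(q_i,Q)},\quad D=\prod_iq_i',\quad r_p=\#\{i:p\mid q_i'\},\quad R=\max_p r_p+\frac{\log D}{\log Q}.\tag{2}$$
The group $Q\cdot\mathbb Z_{\mathbf q}$ has order $D$ and needs $\max_pr_p$ generators. We have $R=0$ exactly when every $q_i$ divides $Q$.

### 1.1 Contributions

- **Exact sparsity.** Let $Q$ be prime with $Q^2\nmid q_i$ for all $i$. Every surjection $\mathbb Z_Q^m\to\mathbb Z_{\mathbf q}$ turns some character into a function with at least $D$ Fourier coefficients. This is optimal up to a factor of $Q$ (Theorem 1).

- **Approximate sparsity.** After any norm-preserving linear reduction with $t$ samples per value, a random $S$-sparse function needs $\Omega(\min\{Se^{cR}/t^2,N\})$ coefficients for expected normalized error $1/2$. A one-sample reduction achieves $O(Se^{39R})$. All constants are absolute (Theorem 2).

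- **Averaging.** For extensions defined by averaging, including that of [1], a truncation of the extended spectrum needs exponentially many coefficients per original coefficient to predict a random $f$ on valid inputs. The exponent is of order $\min\{R,\log(N/S)\}$ (Theorem 3).

For bounded alphabets with a constant fraction of the $q_i$ not dividing $q_{\max}$, these bounds replace the factor 16 by $2^{\Omega(n)}$, in the sense made precise in Section 5.

### 1.2 Related Work

Laity and Shani [3] showed that moving from one cyclic group to another of comparable size preserves Fourier concentration. Our construction combines this phenomenon with the digit expansion of modulus–dimension switching [4] and with windows of the kind used in nonuniform FFTs [5].

Exponential lower bounds for expressing one modulus through another are classical when the Boolean cube is embedded coordinate by coordinate [6, 7]. Recent rigidity bounds for the Walsh–Hadamard matrix [8, 9] allow arbitrary encodings but must limit their length. We allow any length, and use instead the fact that the new function is evaluated from samples of the old one.

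Czuroń and Wojciechowski [10] and Sanders [11] showed that incompatible torsion obstructs isomorphisms of Fourier algebras. Dilating an approximate subgroup to expose such an incompatibility is a known device. It occurs in Sanders's work on approximate homomorphisms and, in entropic form, in Green, Manners and Tao [12]. Lemma 1(a) and the first step of Lemma 1(b) follow this idea. We also use Tao's entropic Balog–Szemerédi–Gowers argument [13] and a dilation inequality of Gowers, Green, Manners and Tao [14].

A direct dilation loses a factor $\log Q$ in the exponent. The main new step is a telescoping argument that removes this loss from the term $\max_pr_p$, even when a high power of $p$ divides $Q$. We know of no earlier matching bounds that are uniform in the moduli.

Theorem 1 builds on the relation between sparsity and polynomial degree due to Bernasconi and Codenotti [15]. Related divisibility properties of sparse spectra appear in [16, 17].

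## 2 Problem Setup

Write $G=\mathbb Z_{\mathbf q}$ and $A=\mathbb Z_Q^m$. The characters of $A$ are $\psi_a$ for $a\in A$, and $\hat g(a)=\langle g,\psi_a\rangle$. Functions are complex-valued. Their norms $\|\cdot\|$ and inner products use the uniform probability measure, while norms $\|\cdot\|_p$ of coefficient vectors use counting measure. Logarithms are natural unless a base is shown.

The best normalized mean-squared error attainable with $s$ coefficients is
$$\mathrm{NMSE}_s(g)=\min_{|\operatorname{supp}\hat h|\le s}\frac{\|g-h\|^2}{\|g\|^2}.$$
Our average-case bounds use the signal model of [1].

**Assumption 1.** The support $\mathcal S$ of $F$ is a uniformly random $S$-subset of $G$. Its coefficients are $\rho>0$ times independent uniform $\kappa$-th roots of unity, where $\kappa\ge2$.

A linear map $T:\mathbb C^G\to\mathbb C^A$ is written $(Tf)(y)=\sum_xT(y,x)f(x)$. It is always fixed before $f$ is drawn. We write $\|T\|$ for its operator norm and $|T|$ for the map with entries $|T(y,x)|$.

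**Definition 1.**

1. A *relabeling* is a map $Tf=f\circ\pi$, where $\pi:A\to G$ is onto.
2. A *$t$-query reduction* is a linear map with $\|Tf\|=\|f\|$ for all $f$ and at most $t$ nonzero entries in each row.
3. An *averaging rule* is a nonnegative $T$ with row sums one, together with an encoding $\phi:G\to A$ such that $(Tf)\circ\phi=f$ for all $f$.

After normalization, zero-padding under any injective encoding is a one-query reduction. Every relabeling is an averaging rule. So is the extension in [1], which averages over the features whose symbols are invalid. No map is required to act coordinate by coordinate or to be efficiently computable.

## 3 Reductions: Exact Sparsity

The elements of $G$ killed by $Q$ form a subgroup of index $D$, and this subgroup is a homomorphic image of $\mathbb Z_Q^n$. We can therefore encode it at no cost and select one of its $D$ cosets with a lookup table. For prime $Q$, under a mild divisibility condition, no relabeling does much better.

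**Theorem 1.** *Let $Q$ be prime and suppose that $Q^2$ divides no $q_i$, as is the case when $Q\ge q_{\max}$. For every $m$ and every surjection $\pi:A\to G$, some $\chi_k\circ\pi$ has at least $D$ nonzero Fourier coefficients. Conversely, there is a relabeling under which every character has fewer than $QD$.*

*Proof.* See Appendix A.2. ∎

## 4 Reductions: Approximate Sparsity

A noise-robust algorithm can ignore small coefficients, so we next measure how the energy spreads. Define
$$\beta_T(a,k)=\widehat{T\chi_k}(a),\qquad \mathcal E(T)=\frac1N\sum_{k,a}|\beta_T(a,k)|^4.$$
An isometry that spreads each character evenly over $s$ frequencies has $\mathcal E(T)=1/s$. The remaining lower bounds come from one inequality.

**Proposition 1.** *There is an absolute constant $c>0$ such that, for all $\mathbf q,Q,m$ and every linear map $T:\mathbb C^G\to\mathbb C^A$,*
$$\mathcal E(T)\le\big\|\,|T|\,\big\|^4e^{-cR}.$$

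*Proof.* See Appendix A.3. ∎

For the matching construction, we merge coprime alphabets by the Chinese Remainder Theorem. We then write each resulting symbol in redundant digits and apply a sine window to each digit. Only $O(R)$ windows are needed, and each costs a constant factor.

**Theorem 2.** *For all $\mathbf q$, $Q\ge2$ and $\lambda\ge1$, the following hold.*

*(a) Under Assumption 1, for every $m$ and every $t$-query reduction $T$,*
$$\mathbb E\,\mathrm{NMSE}_{\lambda S}(Tf)\ge1-\sqrt{3\lambda\big(t^2e^{-cR}+S/N\big)}.$$

*(b) There is a one-query reduction $T$, with $m\le n+7R$, such that every nonzero $S$-sparse $f$ satisfies*
$$\mathrm{NMSE}_{\lambda S}(Tf)\le e^{39R}/\lambda.$$

*Proof.* See Appendix A.4. ∎

Let $\lambda^*$ be the infimum of the $\lambda\ge1$ for which some one-query reduction has expected error at most $1/2$. Theorem 2 gives
$$\tfrac1{24}\min\{e^{cR},N/S\}\le\lambda^*\le2e^{39R}.\tag{3}$$
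Both terms of $R$ are at most $\log_2N$, so $S=N^\delta$ implies $N/S\ge e^{(1-\delta)R/3}$. For fixed $\delta<1$, we obtain $\lambda^*=e^{\Theta(R)}$ up to constant factors.

Averaging rules need not preserve norms, and [1] measures their error on valid inputs only. The next theorem uses that error measure. For $\Omega\subseteq A$, write $g_\Omega=\sum_{a\in\Omega}\hat g(a)\psi_a$.

**Theorem 3.** *Let $(T,\phi)$ be any averaging rule and let $\lambda\ge1$. Under Assumption 1,*
$$\mathbb E\min_{|\Omega|\le\lambda S}\frac{\|(Tf)_\Omega\circ\phi-f\|^2}{\|f\|^2}\ge1-10\Big[\lambda^3\big(e^{-cR}+S/N\big)\Big]^{1/4}.$$

*Proof.* See Appendix A.5. ∎

The set $\Omega$ may depend on $f$, but the retained coefficients must be those of $Tf$. The theorem does not cover refitting them on valid inputs.

## 5 Examples and Consequences

Each term of $R$ can dominate.

| Alphabets | Target $Q$ | $D$ | $R$ |
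|---|---|---|---|
| Arbitrary | A multiple of every $q_i$ | $1$ | $0$ |
| All $q_i=2$ | Odd | $2^n$ | $n+n/\log_2Q$ |
| All $q_i=2Q$ | A power of two | $2^n$ | $n+n/\log_2Q$ |
| Distinct primes | A prime larger than $N$ | $N$ | Less than $2$ |
| One odd $q\ge3$ | $2$ | $q$ | $1+\log_2q$ |

In the second and third rows, the cost stays exponential in $n$ however large $Q$ is. In the fourth it is bounded, although no alphabet size divides $Q$.

Now take $Q=q_{\max}=O(1)$ and $S=N^\delta$ with fixed $\delta<1$. Suppose a constant fraction of the $q_i$ do not divide $Q$, so that $R=\Theta(n)$. By Theorem 2(a), after any reduction with $t=\mathrm{poly}(n)$, expected error $1/2$ requires a budget of $S\,2^{\Omega(n)}$ output coefficients. Theorem 3 gives the same conclusion for truncations of any averaging extension.

A peeling decoder such as $q$-SFT makes at least one query per bin. If it resolves each bin at most once, it therefore needs $S\,2^{\Omega(n)}$ queries to $Tf$, counted with repetition. The bound of [1] for GFast is $O(Sn)$.

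Theorem 2(b) shows that the loss of sparsity need not exceed this order. It is not a guarantee for $q$-SFT, since the new spectrum need not have random support.

## 6 Conclusion and Future Work

For norm-preserving one-query reductions, the cost of a uniform alphabet is governed by the order and the number of generators of $Q\cdot\mathbb Z_{\mathbf q}$. The cost can be exponential at $Q=q_{\max}$, and it vanishes at $Q=\operatorname{lcm}(q_1,\dots,q_n)$ even though that domain is at least as large.

The constants in the exponents of (3) do not match, and finding the sharp rate is open. We also do not know whether the exact cost of relabeling is $D^{1-o(1)}$ for every fixed $Q$ and all alphabets. Our bounds do not address nonlinear reductions or reductions that adapt to $f$.

## A Appendix

### A.1 Simple Example

Take $\mathbf q=[2,2,2,3]$, the running example of [1], with $Q=3$ and $f(x)=(-1)^{x_1+x_2+x_3}$. Averaging at the invalid symbol replaces each factor $(1,-1)$ by $(1,-1,0)$, which has two nonzero Fourier coefficients on $\mathbb Z_3$. The sparsity grows from $1$ to $8$.

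More generally, let $Q=q_{\max}$ be prime. A feature with $q_i<Q$ and $k_i\ne0$ contributes a factor whose coefficients are
$$\frac1Q\sum_{y=0}^{q_i-1}\mathbf e\big(y(k_i/q_i-a/Q)\big),\qquad a\in\mathbb Z_Q.$$
This geometric sum vanishes only at $a=0$. Each such feature therefore multiplies the sparsity by $Q-1$.

One can keep $S$ unchanged by reading the same coefficient list as a spectrum on $\mathbb Z_Q^n$. That map is an isometry with $\mathcal E(T)=1$. By (10) below, some value of the resulting function depends on at least $e^{cR/2}$ values of $f$.

### A.2 Proof of Theorem 1

*Upper bound.* The map $y\mapsto(q_i'y_i)_i$ is a homomorphism $\mathbb Z_Q^n\to G$ whose image has index $D$. Put $j=\lceil\log_QD\rceil$, and let $\sigma$ map $\mathbb Z_Q^j$ onto a set of coset representatives. Then $\pi(y,z)=(q_i'y_i)_i+\sigma(z)$ is onto. Each $\chi_k\circ\pi$ is a character of $y$ times a function of $z$, so it has at most $Q^j<QD$ coefficients.

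*Lower bound.* The hypothesis says that $Q\nmid D$. Let $\pi'$ be $\pi$ followed by reduction onto $G'=\prod_i\mathbb Z_{q_i'}$. For every character $\chi$ of $G'$, the function $u_\chi=\chi\circ\pi'$ has the form $\chi_k\circ\pi$. Since $\pi'$ is onto, some nonempty fiber $E=\pi'^{-1}(x_0)$ has density at most $1/D$. Orthogonality gives
$$D\,1_E=\sum_\chi\overline{\chi(x_0)}\,u_\chi.\tag{4}$$

All these functions take values in $\mathbb Z[\mathbf e(1/D)]$. Reduce modulo a maximal ideal containing $Q$, obtaining a field of characteristic $Q$. Every function from $A=\mathbb F_Q^m$ to this field is a unique polynomial with individual degrees below $Q$.

By the Reed–Muller distance bound [18], a nonzero polynomial function of degree $d$ over $\mathbb F_Q$ is nonzero on at least a $Q^{-d/(Q-1)}$ fraction of the points. Hence $\deg1_E\ge(Q-1)\log_QD$. Since $D$ is nonzero in the field, (4) shows that the reduction $u$ of some $u_\chi$ has at least this degree.

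Let $\prod_i y_i^{b_i}$ be the leading monomial of $u$ in graded lexicographic order. For $0\le j_i\le b_i$, take $j_i$ finite differences in each coordinate $i$. The result has leading monomial $\prod_iy_i^{b_i-j_i}$, because $b_i<Q$. These functions are linearly independent and lie in the span of the translates of $u$. The matrix $(u(y+y'))_{y,y'}$ therefore has rank at least
$$\prod_i(b_i+1)\ge Q^{\sum_ib_i/(Q-1)}\ge D,$$
where we used concavity of $\log(1+b)$ on $[0,Q-1]$.

Reduction modulo an ideal cannot increase rank. The complex rank of $(u_\chi(y+y'))_{y,y'}$ equals the number of nonzero Fourier coefficients of $u_\chi$, which is therefore at least $D$. ∎

### A.3 Proof of Proposition 1

We first show that a random variable on $A\times G$ cannot both resemble a subgroup and have its $A$-part reveal a nearly uniform $G$-part. We then construct such a variable from a map with large $\mathcal E(T)$.

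Let $H$ denote Shannon entropy. For random variables in a finite abelian group, the Ruzsa distance is
$$d[V;W]=H(V-W)-\tfrac12H(V)-\tfrac12H(W)\ge0,$$
evaluated on independent copies. We use three facts.

**Triangle inequality** [14, Proposition A.1(i)]. For independent $V,W,Z$,
$$H(V-Z)\le H(V-W)+H(W-Z)-H(W).$$

**Dilation** [14, (1.2)]. There is an absolute $C_0$ such that, for independent $V,W$ in any abelian group and every integer $b\ge2$,
$$H(V-bW)\le H(V)+C_0(\log b)\,d[V;W].$$

**Fibring** [12]. If $\sigma$ is a homomorphism and $s,s'$ are independent copies of $\sigma V$, then
$$\mathbb E_{s,s'}\,d\big[(V\mid\sigma V=s);(V\mid\sigma V=s')\big]\le d[V;V]-d[\sigma V;\sigma V].$$
This follows from $H(V-V')\ge H(\sigma V-\sigma V')+H(V-V'\mid\sigma V,\sigma V')$, where $V'$ is an independent copy of $V$.

**Lemma 1.** *Let $U=(Y,X)$ take values in $A\times G$. Put $d=d[U;U]$ and*
$$\ell(U)=\log N-H(X)+H(X\mid Y).$$
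*Then:*

*(a) $\log D\le\ell(U)+C_0d\log Q$.*

*(b) $r_p\log p\le\ell(U)+3C_0d\log p$ for every prime $p$.*

*Consequently, $R\le3\ell(U)+4C_0d$.*

*Proof.* Let $U'=(Y',X')$ be an independent copy of $U$. For any homomorphism $\sigma$ on $G$, counting its fibers gives
$$H(\sigma X)\ge\log|\sigma G|-\big(\log N-H(X)\big).\tag{5}$$

(a) Since $QY'=0$, we have
$$H(U-QU')=H(Y,X-QX')\ge H(Y)+H(QX).$$
Dilation gives $H(QX)\le H(X\mid Y)+C_0d\log Q$. Now apply (5), using $|QG|=D$.

(b) Let $p^v$ be the largest power of $p$ dividing $Q$. Put $U_j=p^jU$, $U_j'=p^jU'$ and $d_j=d[U_j;U_j]$. Fibring shows that $d=d_0\ge d_1\ge\cdots\ge0$.

*Step 1: the fibers at level $v$ are large.* Let $\xi$ be the class of $p^vX$ in $p^vG/p^{v+1}G$, a group of order $p^{r_p}$. Both $U_v$ and $U_v-pU_v'$ determine $\xi$. Hence
$$H(U_v-pU_v')\ge H(\xi)+H(U_v-pU_v'\mid U_v)=H(\xi)+H(U_{v+1}).$$
Dilation and (5) yield
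$$r_p\log p\le\log N-H(X)+H(U_v\mid U_{v+1})+C_0d\log p.\tag{6}$$
It remains to prove
$$H(U_v\mid U_{v+1})\le H(X\mid Y)+2C_0d\log p.\tag{7}$$
Multiplication by $p$ is injective on $p^vA$, so $U_{v+1}$ determines $p^vY$. This proves (7) when $v=0$. Assume from now on that $v\ge1$.

*Step 2: the fibers at consecutive levels are nearly nested.* Define
$$K(i,j)=H(U_i-U_j'\mid U_{i+1},U_{j+1}')-H(U_i\mid U_{i+1}).$$
Applying the triangle inequality to three independent conditioned copies and averaging gives
$$K(i,l)\le K(i,j)+K(j,l).$$

Fix $j$, and let $V=(U_j\mid U_{j+2}=s)$ and $W=(U_j'\mid U_{j+2}'=s')$ be independent. Since $p(V-pW)=pV-s'$, both $V$ and $V-pW$ determine $pV$. Subtracting $H(pV)$ from both sides of the dilation inequality gives
$$H(V-pW\mid pV)-H(V\mid pV)\le C_0(\log p)\,d[V;W].$$
Average over $s,s'$. The left side becomes $K(j,j+1)$. Fibring, applied to $U_j$ and multiplication by $p^2$, bounds the right side:
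$$K(j,j+1)\le C_0(\log p)(d_j-d_{j+2}).$$
These bounds telescope, so
$$K(0,v)\le\sum_{j=0}^{v-1}K(j,j+1)\le2C_0d\log p.\tag{8}$$

*Step 3: comparing level $v$ with level $0$.* Given $U_1$ and $U_{v+1}'$, the difference $U_0-U_v'$ determines $Y$, because $p^vY'$ is known. Apply the chain rule, and condition the second term further on $U_0$, to obtain
$$H(U_0-U_v'\mid U_1,U_{v+1}')\ge H(Y\mid U_1)+H(U_v\mid U_{v+1}).$$
Also $H(U_0\mid U_1)\le H(Y\mid U_1)+H(X\mid Y)$. Thus
$$K(0,v)\ge H(U_v\mid U_{v+1})-H(X\mid Y).$$
With (8), this proves (7), and (6) then gives (b).

Finally, divide (a) by $\log Q$, divide (b) by $\log p$ for a prime maximizing $r_p$, and add. The last claim follows from $\ell(U)\ge0$ and $2/\log2<3$. ∎

*Proof of Proposition 1.* Regard $T$ as a function on $A\times G$. Orthogonality gives
$$\mathcal E(T)=|A|^{-3}\sum_{z_1+z_2=z_3+z_4}T(z_1)T(z_2)\overline{T(z_3)T(z_4)}.$$
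So $\mathcal E(T)\le\mathcal E(|T|)$. By homogeneity, we may assume that $T\ge0$ and $\|T\|=1$.

Draw $(Z_1,\dots,Z_4)$ from the solutions of $z_1+z_2=z_3+z_4$, with probability proportional to $\prod_iT(z_i)$. The four marginals are equal by symmetry. Write $Z_1=(Y,X)$ and $h=H(Z_1)$. Define $\Delta\ge0$ by $H(Z_1,\dots,Z_4)=3h-\Delta$. By the definition of this distribution,
$$\log\mathcal E(T)=3h-\Delta+4\,\mathbb E\log T(Z_1)-3\log|A|.$$

Let $\mu,\mu_Y,\mu_X$ be the laws of $Z_1,Y,X$. With respect to counting measures, the matrix $T$ has norm $\sqrt{|A|/N}$. Therefore
$$\sqrt{|A|/N}\ge\sum_{y,x}T(y,x)\sqrt{\mu_Y(y)\mu_X(x)}\ge\mathbb E\,\frac{T(Z_1)\sqrt{\mu_Y(Y)\mu_X(X)}}{\mu(Z_1)}.$$
Jensen's inequality gives
$$\mathbb E\log T(Z_1)\le\tfrac12\log(|A|/N)+\tfrac12H(Y)+\tfrac12H(X)-h.$$
Substituting, and using $h=H(Y)+H(X\mid Y)$, we obtain
$$\begin{aligned}\log\mathcal E(T)&\le-\Delta-H(X\mid Y)-\big(\log|A|-H(Y)\big)-2\big(\log N-H(X)\big)\\&\le-\Delta-\ell(Z_1).\end{aligned}\tag{9}$$

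Put $\Sigma=Z_1+Z_2$ and $U^s=(Z_1\mid\Sigma=s)$. Given $\Sigma$, the pairs $(Z_1,Z_2)$ and $(Z_3,Z_4)$ are independent and identically distributed. Hence $3h-\Delta\le2h+H(Z_1\mid\Sigma)$, that is,
$$H(Z_1\mid\Sigma)\ge h-\Delta.$$
The difference $Z_1-Z_3=Z_4-Z_2$ is determined by each of $(Z_1,Z_3)$ and $(Z_2,Z_4)$. Submodularity gives
$$H(Z_1-Z_3)\le4h-(3h-\Delta)=h+\Delta.$$
It follows that
$$\mathbb E_s\,d[U^s;U^s]=H(Z_1-Z_3\mid\Sigma)-H(Z_1\mid\Sigma)\le2\Delta.$$
Moreover, $I(X;\Sigma)\le I(Z_1;\Sigma)\le\Delta$, so $\mathbb E_s\ell(U^s)\le\ell(Z_1)+\Delta$.

Apply Lemma 1 to each $U^s$ and average:
$$R\le3\big(\ell(Z_1)+\Delta\big)+8C_0\Delta\le(3+8C_0)\big(\ell(Z_1)+\Delta\big).$$
By (9), the proposition holds with $c=1/(3+8C_0)$. ∎

### A.4 Proof of Theorem 2

*Proof of (a).* Applying the isometry $T$ to a point mass gives $\mathbb E_y|T(y,x)|^2=1/N$ for every $x$. By Cauchy–Schwarz in each row,
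$$\big\|\,|T|u\,\big\|^2\le t\,\mathbb E_y\sum_x|T(y,x)|^2|u(x)|^2=t\|u\|^2.$$
Proposition 1 therefore gives
$$\mathcal E(T)\le t^2e^{-cR}.\tag{10}$$

Whenever $\|T\|\le1$, every row and column of $\beta=\beta_T$ has Euclidean norm at most one. Consequently, for uniform $k\in G$,
$$\sum_a\big(\mathbb E_k|\beta(a,k)|^2\big)^2\le\frac1N\sum_a\mathbb E_k|\beta(a,k)|^2\le\frac1N.\tag{11}$$

Normalize $\rho=1$ and put $g=Tf$, so that $\|g\|^2=S$. The coefficients of $f$ are independent, with mean zero and modulus one. Expanding the fourth power gives
$$\mathbb E\big[|\hat g(a)|^4\mid\mathcal S\big]\le3\Big(\sum_{k\in\mathcal S}|\beta(a,k)|^2\Big)^2.$$
A given frequency lies in $\mathcal S$ with probability $S/N$, and two distinct ones do so with probability at most $S^2/N^2$. By (11),
$$\mathbb E\|\hat g\|_4^4\le3\big(S\,\mathcal E(T)+S^2/N\big).$$
Any set of at most $\lambda S$ coefficients has energy at most $\sqrt{\lambda S}\,\|\hat g\|_4^2$. Divide by $S$, take expectations using Jensen's inequality, and apply (10). ∎

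The construction uses the following window.

**Lemma 2.** *For integers $1\le d\le M/2$, there is a real function $w$ on $\{0,\dots,M-1\}$ such that:*

1. *$w^2/M$ is a probability distribution that is uniform modulo $d$;*
2. *for every real $\theta$, the Fourier coefficients of $y\mapsto w(y)\mathbf e(\theta y)$ on $\mathbb Z_M$ have $\ell_1$ norm at most $11$.*

*Proof.* Put $J=\lfloor M/d\rfloor\ge2$ and $L=Jd$, so that $1\le M/L<3/2$. Let $u(y)=\sin(\pi y/L)$ for $0\le y\le L$, and let $u$ vanish at all other integers. Set $w=\sqrt{2M/L}\,u$. The sum of $u^2$ over any residue class modulo $d$ is $J/2$, which gives the first property.

Let $V(\alpha)=\sum_yu(y)\mathbf e(\alpha y)$, so $|V(\alpha)|\le L$. The centered second differences of $u$ equal $\sin(\pi/L)$ at $0$ and $L$, are nonpositive elsewhere, and sum to zero. Their absolute values thus sum to at most $4\pi/L$. Hence $4\sin^2(\pi\alpha)|V(\alpha)|\le4\pi/L$, and
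$$|V(\alpha)|\le\frac{\pi}{4L\operatorname{dist}(\alpha,\mathbb Z)^2}.$$
For each $j\ge0$, at most two of the points $\theta-a/M$, $a\in\mathbb Z_M$, have distance in $[j/M,(j+1)/M)$ from $\mathbb Z$. The required norm is therefore at most
$$\frac{\sqrt3}{M}\Big(2L+\frac{\pi M^2}{2L}\sum_{j\ge1}j^{-2}\Big)\le6\sqrt3<11.\qquad∎$$

*Proof of (b).* Call $\max_k\|\widehat{T\chi_k}\|_1$ the *cost* of a one-query isometry between function spaces on two finite abelian groups. Compositions and tensor products of such maps are again one-query isometries, and the cost is submultiplicative under both.

Write $G\cong\prod_j\mathbb Z_{d_j}$ with $d_1\mid d_2\mid\cdots$, using at most $n$ factors. Put $d_j'=d_j/\gcd(d_j,Q)$. These numbers also form a divisibility chain, and $QG\cong\prod_j\mathbb Z_{d_j'}$. Thus their product is $D$, and exactly $r=\max_pr_p$ of them exceed one. We treat each factor $\mathbb Z_d$ separately.

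If $d\mid Q$, reduction modulo $d$ gives an isometry of cost one that uses one coordinate.

Otherwise, put $B=\lfloor Q/2\rfloor$ if $Q\ge4$, and $B=Q$ if $Q\in\{2,3\}$. In both cases $B\ge Q^{1/3}$. Let $b=\lceil\log_B(2d)\rceil$. Since $2d\le Q^2d'$, we have $b\le7+3\log_Qd'$. We compose two maps.

*From $\mathbb Z_d$ to $\mathbb Z_{B^b}$.* Take the window $w$ of Lemma 2 with $M=B^b$, and send $f$ to $y\mapsto w(y)f(y\bmod d)$. This is an isometry of cost at most $11$.

*From $\mathbb Z_{B^b}$ to $\mathbb Z_Q^b$.* Take a window $w_0$ on $\{0,\dots,Q-1\}$ with both properties of Lemma 2 for the modulus $B$. The lemma supplies one for $Q\ge4$, and $w_0\equiv1$ works for $Q\le3$. Send $f$ to
$$(y_0,\dots,y_{b-1})\mapsto\Big(\prod_jw_0(y_j)\Big)f\Big(\sum_jB^jy_j\bmod B^b\Big).$$
A character becomes a product of $b$ modulated windows, so the cost is at most $11^b$.

To check that this map is an isometry, draw the $y_j$ independently from $w_0^2/Q$. If $0<k<B^b$, write $k=B^vk_0$ with $B\nmid k_0$. The expectation of $\mathbf e(k\sum_jB^jy_j/B^b)$ contains the factor $\mathbb E\,\mathbf e(k_0y_{b-1-v}/B)=0$. So $\sum_jB^jy_j$ is uniform modulo $B^b$, as required.

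The tensor product over all cyclic factors uses $m\le n+7R$ coordinates. Its cost is at most $11^{8r+3\log_QD}\le11^{8R}$. For an $S$-sparse $f$, the function $g=Tf$ thus satisfies
$$\|\hat g\|_1\le11^{8R}\|F\|_1\le11^{8R}\sqrt S\,\|g\|.$$
After we keep the largest $\lfloor\lambda S\rfloor$ coefficients, each remaining one has modulus at most $\|\hat g\|_1/(\lambda S)$. The remaining energy is at most
$$\frac{\|\hat g\|_1^2}{\lambda S}\le\frac{11^{16R}}{\lambda}\|g\|^2\le\frac{e^{39R}}{\lambda}\|g\|^2.\qquad∎$$

### A.5 Proof of Theorem 3

Normalize $\rho=1$, and put $s=\lambda S$ and $\eta=e^{-cR}+S/N$. Let $\beta=\beta_T$ and $\gamma(a,k)=\langle\psi_a\circ\phi,\chi_k\rangle$. Since $|T\chi_k|\le1$ pointwise, Parseval gives
$$\sum_a|\beta(a,k)|^2\le1,\qquad\sum_k|\gamma(a,k)|^2=1.$$
Separating equal and unequal frequencies, we have $\langle(Tf)_\Omega\circ\phi,f\rangle=\sum_{a\in\Omega}(v_a+u_a)$, where
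$$v_a=\sum_{k\in\mathcal S}\beta(a,k)\gamma(a,k),\qquad u_a=\sum_{\substack{k,l\in\mathcal S\\k\ne l}}F[k]\overline{F[l]}\,\beta(a,k)\gamma(a,l).$$

*Unequal frequencies.* In $\mathbb E|u_a|^2$, the pair $(k,l)$ correlates only with itself and possibly with $(l,k)$. Therefore
$$\mathbb E\|u\|_2^2\le\frac{2S^2}{N^2}\sum_{a,k,l}|\beta(a,k)|^2|\gamma(a,l)|^2\le\frac{2S^2}N.\tag{12}$$

*Equal frequencies.* Symmetrize the rule by setting
$$T'(y,x)=\mathbb E_{z\in G}\,T(y+\phi(z),x+z).$$
This matrix is nonnegative, has row sums one, and satisfies $\mathbb E_yT'(y,x)=1/N$. Jensen's inequality gives $\|T'\|\le1$, so $\mathcal E(T')\le e^{-cR}$ by Proposition 1. Moreover,
$$(T'\chi_k)(y)=\mathbb E_z\,\overline{\chi_k(z)}\,(T\chi_k)(y+\phi(z)),$$
which shows that $\beta_{T'}(a,k)=\beta(a,k)\gamma(a,k)$. Thus $v$ is the coefficient vector of $T'\sum_{k\in\mathcal S}\chi_k$, and
$$\|\mathbb Ev\|_2\le\frac SN\Big\|\sum_{k\in G}\chi_k\Big\|=\frac S{\sqrt N}.\tag{13}$$

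By Hoeffding's comparison theorem [19, Theorem 4], a continuous convex function of a real sample sum has no larger expectation without replacement than with replacement. A sum of $S$ independent copies of a centered real variable $\xi$ has fourth moment at most $S\,\mathbb E\xi^4+3S^2(\mathbb E\xi^2)^2$.

Apply these facts to the real and imaginary parts of $v_a-\mathbb Ev_a$. Use $|z|^4\le2(\operatorname{Re}z)^4+2(\operatorname{Im}z)^4$, and note that centering multiplies a fourth absolute moment by at most $16$. This gives
$$\mathbb E|v_a-\mathbb Ev_a|^4\le32S\,\mathbb E_k|\beta_{T'}(a,k)|^4+6S^2\big(\mathbb E_k|\beta_{T'}(a,k)|^2\big)^2.$$
Summing over $a$ and applying (11) to $T'$, we obtain
$$\mathbb E\|v-\mathbb Ev\|_4^4\le32S\eta.\tag{14}$$

*Conclusion.* Hölder's inequality and (12)–(14) give
$$\begin{aligned}\mathbb E\max_{|\Omega|\le s}\big|\langle(Tf)_\Omega\circ\phi,f\rangle\big|&\le s^{3/4}(32S\eta)^{1/4}+(1+\sqrt2)S\sqrt{s/N}\\&\le5S(\lambda^3\eta)^{1/4}.\end{aligned}$$
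The last step uses $\sqrt{\lambda S/N}\le(\lambda^3\eta)^{1/4}$, which holds because $\lambda\ge1$ and $S\le N$. Finally, $\|f\|^2=S$, and every function $h$ on $G$ satisfies $\|h-f\|^2\ge\|f\|^2-2|\langle h,f\rangle|$. The theorem follows. ∎
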